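# Sharp minimax signal detection in Hölder balls with fixed and small error probabilities

Claude

*Autonomous unpublished manuscript*

**Keywords:** signal detection, minimax test, error exponent, Hölder class, Neyman test

**Abstract.** We consider signal detection in Gaussian white noise. The alternatives form a periodic Hölder ball of arbitrary smoothness $s>0$ with a shrinking $\mathbb L_q$-ball removed, where $1\le q<\infty$ and $q\ne 2+1/(2s)$. We find the limit of the minimax type II error probability at the detection boundary, and the exact error exponents above it. The constants are values of extremal problems on the real line. For $q>2$ all radii above the boundary are covered, and the exponent has a transition at which one large peak appears in the least favourable signal. For $q\le2$ we exclude radii of the same order as the estimation rate. If $q<2+1/(2s)$, tests of Neyman type are asymptotically minimax for radii of smaller order than the transition radius ($q>2$) or the estimation rate ($q\le2$).

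## 1. Introduction

When error probabilities are exponentially small, a constant factor in the exponent changes them by orders of magnitude. Ermakov [7] described the alternatives on which quadratic tests have a prescribed order of exponential decay of the type II error probability. This raises two questions: what is the best exponent over all tests, and when do quadratic tests attain it? We study both for the classical nonparametric alternative, a Hölder ball with an $\mathbb L_q$-ball removed.

Detection rates for such alternatives go back to Ingster [9]; see also [10, 13]. The dependence of testing rates on the error probabilities is studied, up to constants, in [8, 11]. Exact constants are known mainly when both the smoothness and the distance are given in coordinates. Ermakov [4] treated ellipsoids with the $\mathbb L_2$-distance, and later studied small error probabilities in the quadratic setting [5, 6]. Ingster and Suslina [10] treated $l_p$-ellipsoids and Besov bodies. Passing from function norms to coordinate norms loses the constants. For Hölder balls themselves, Lepski and Tsybakov [14] found the exact constant for the uniform distance.

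To our knowledge, exact constants for Hölder balls with $q<\infty$ were not known, even for $q=1$ or $q=2$ and fixed error probabilities. We obtain them, together with the exact error exponents. Two cases are not treated: the single value $q=2+1/(2s)$, and radii $\rho\asymp\varepsilon^{2s/(2s+1)}$ when $q\le2$. The constants are characterized by extremal problems, not by closed formulas.

We observe
$$dY_\varepsilon(t)=S(t)\,dt+\varepsilon\,dw(t),\qquad t\in[0,1].$$
Write $s=\ell+\sigma$, with $\ell$ an integer and $0<\sigma\le1$, and put
$$|S|_s=\sup_{t\ne t'}\frac{|S^{(\ell)}(t)-S^{(\ell)}(t')|}{|t-t'|^{\sigma}}.$$
We test $\mathbb H_0:S=0$ against
$$\mathbb H_\varepsilon:\ S\in\Psi=\{S:\ S\text{ is 1-periodic},\ |S|_s\le L,\ \|S\|_q\ge\rho\}.$$
Here $s,q,L$ are fixed and $\rho=\rho_\varepsilon\to0$.

Our proofs use Ingster's method [9, 10] of minimizing a second moment over priors and building a test from the minimizer. They also use renormalization as in [3, 14]. Coordinates are replaced by long blocks. Signals that vanish at the ends of a block give priors, and signals with free ends give tests. We show that the two block problems have the same limiting value, much as for boundary conditions in statistical mechanics.

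Section 2 defines the constants, and Section 3 states the main theorems. Section 4 gives the condition for a prescribed exponent and describes the transition. Section 5 concerns tests of Neyman type. The proofs are in Section 6.

Limits are taken as $\varepsilon\to0$. The letters $c,C$ denote positive constants, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $\mathbb L_2$. We write $\Phi$ for the standard normal distribution function and put $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 2. Minimax error probability and extremal problems

The minimax type II error probability is
$$\beta_\varepsilon(\alpha)=\inf_{\psi:\ \mathbf E_0\psi\le\alpha}\ \sup_{S\in\Psi}\mathbf E_S(1-\psi),$$
where $\psi$ runs over randomized tests. Put
$$q_*=2+\frac1{2s},\qquad \kappa=\max\Big\{2,\frac{2q_*}{q}\Big\},\qquad \gamma=\frac{2s+1}{sq+1}.$$
We call $q<q_*$ the *dense case* and $q>q_*$ the *sparse case*. Let $\mathcal X$ be the set of compactly supported functions $f$ on $\mathbb R$ with $|f|_s\le1$.

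In the dense case define
$$A=\inf_X\ \frac12\int_{\mathbb R}\big(\mathbf E\,X(0)X(t)\big)^2dt,\qquad u^2=A\,L^{-1/s}\rho^{4+1/s}\varepsilon^{-4}.\tag{2.1}$$
The infimum is over strictly stationary processes, each bounded by a nonrandom constant, with $|X|_s\le1$ almost surely and $\mathbf E|X(0)|^q=1$.

In the sparse case define
$$A=\inf_\nu\iint\!\!\int_{\mathbb R}\big(\cosh\langle f_1,f_2(\cdot+t)\rangle-1\big)\,dt\,\nu(df_1)\,\nu(df_2),\qquad u^2=A\Big(\frac\rho L\Big)^{2q}\Big(\frac L\varepsilon\Big)^{\frac{4sq+2}{2s+1}}.\tag{2.2}$$
The infimum is over finitely supported positive measures on $\mathcal X$ with $\int\|f\|_q^q\,d\nu=1$.

For $q>2$ define also
$$B=\inf\{\|f\|^2:\ f\in\mathcal X,\ \|f\|_q=1\},\qquad v^2=B\Big(\frac\rho L\Big)^{q\gamma}\Big(\frac L\varepsilon\Big)^2.\tag{2.3}$$
For $q\le2$ put $v=\rho/\varepsilon$.

The constants $A$ and $B$ depend only on $s$ and $q$. They are positive and finite by Lemma 6.2. The quantity $u$ measures the detectability of a random background of many small oscillations. The quantity $v$ measures that of one peak, or of a constant signal when $q\le2$.

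## 3. Asymptotics of type I and type II error probabilities

**Theorem 3.1.** *Let $s>0$, $1\le q<\infty$, $q\ne q_*$ and $\alpha\in(0,1)$. If $u\to u_0\in(0,\infty)$, then*
$$\beta_\varepsilon(\alpha)\to\Phi(z_\alpha-u_0).$$

Thus, for fixed $\alpha,\beta>0$ with $\alpha+\beta<1$, the critical radius is asymptotically the solution of $u=z_\alpha+z_\beta$. In the dense case it is
$$L^{1/(4s+1)}\big(A^{-1}(z_\alpha+z_\beta)^2\varepsilon^4\big)^{s/(4s+1)}(1+o(1)).$$

For small error probabilities put
$$U^2=\begin{cases}\displaystyle\min_{0\le\mu\le1}\big\{\mu^\kappa u^2+(1-\mu)^\gamma v^2\big\},&q>2,\\[2mm] \min\{u^2,v^2\},&q\le2.\end{cases}\tag{3.1}$$

**Theorem 3.2.** *Let $s>0$, $1\le q<\infty$, $q\ne q_*$, $\rho\to0$ and $u\to\infty$. If $q\le2$, assume also that $\rho\,\varepsilon^{-2s/(2s+1)}$ tends to $0$ or to $\infty$. Let $\alpha_\varepsilon\le1/2$ and*
$$\sqrt{2|\log\alpha_\varepsilon|}=(a+o(1))\,U,\qquad 0\le a<1.$$
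*Then $U\to\infty$ and*
$$\sqrt{2|\log\beta_\varepsilon(\alpha_\varepsilon)|}=(1-a+o(1))\,U.$$

**Remark 3.1.** The proofs of these two theorems use periodicity only in treating peaks. Hence Theorem 3.1 also holds for the nonperiodic Hölder ball on $[0,1]$. So does Theorem 3.2 when $q\le2$ or $u=o(v)$.

## 4. Conditions for a prescribed exponent. Structure of least favourable alternatives

Taking $a=0$ in Theorem 3.2 gives the following criterion.

**Corollary 4.1.** *Let $s,q,\rho$ be as in Theorem 3.2, let $\alpha\in(0,1/2]$ be fixed, and let $r_\varepsilon\to\infty$. Tests of level $\alpha$ with type II error probability at most $\exp\{-r_\varepsilon^2(1+o(1))\}$ on $\Psi$ exist if and only if $\liminf U^2/(2r_\varepsilon^2)\ge1$.*

Let $q>2$. In the priors of Section 6.3, the background carries a share $\mu$ of $\rho^q$, and one peak carries the rest. Put
$$c_*=\min_{0\le\mu<1}\frac{(1-\mu)^\gamma}{1-\mu^\kappa}\in(0,1).$$
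By (3.1), $U=u$ exactly when $u^2\le c_*v^2$.

If $u^2>c_*v^2$, every minimizer in (3.1) is interior. The first and second order conditions then give $(\kappa-1)/\mu\ge(1-\gamma)/(1-\mu)$. So the share of the peak jumps from $0$ to at least $(1-\gamma)/(\kappa-\gamma)$. As $u/v\to\infty$, this share tends to $1$ and $U/v\to1$. A minimum of the same form governs large deviations of sums with stretched exponential tails (A. V. Nagaev [15]).

For example, let $s=L=1$ and $q=4$. Then $u^2=A\rho^8\varepsilon^{-6}$ and $v^2=B\rho^{12/5}\varepsilon^{-2}$. Detection starts at $\rho\asymp\varepsilon^{3/4}$. The peak appears at $\rho\asymp\varepsilon^{5/7}$, where $|\log\beta|\asymp\varepsilon^{-2/7}$.

## 5. Tests of Neyman type

Put $y_j=\int_0^1e^{2\pi ijt}\,dY_\varepsilon(t)$ for $j\in\mathbb Z$.

**Theorem 5.1.** *Let $1\le q<q_*$. Assume the conditions of Theorem 3.1, or those of Theorem 3.2 together with $u=o(v)$. Then there are summable weights $\varkappa^2_{\varepsilon j}\ge0$ such that the test rejecting for large values of*
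$$\sum_j\varkappa_{\varepsilon j}^2|y_j|^2$$
*attains the minimax asymptotics stated in that theorem.*

We do not claim that the weights are monotone, as is assumed in [7]. For $q=2$, $\rho\asymp\varepsilon^{2r}$ and $u\asymp\varepsilon^{-2\omega}$, the conditions $u\to\infty$ and $u=o(v)$ become $0<2\omega<1-2r$. This is the zone considered in [7].

## 6. Proof of Theorems

### 6.1. Change of scale and local estimates

Put
$$k=(L/\varepsilon)^{2/(2s+1)},\qquad f(t)=L^{-1}k^sS(t/k),\qquad h=(\rho k^s/L)^q,\qquad m=kh.$$
We now observe $y$, the sum of $f$ and standard white noise on $[0,k]$. We call $\int_E|f|^q$ the *mass* of $f$ on $E$. The set $\Psi$ consists of the $k$-periodic $f$ with $|f|_s\le1$ and mass at least $m$ on $[0,k]$. We have
$$u^2=Akh^\kappa,\qquad v^2=Bm^\gamma\quad(q>2),\qquad v^2=kh^{2/q}\quad(q\le2).$$

Since $u$ is bounded away from zero, $m\ge c\sqrt k$. Under Theorem 3.1 we have $h\to0$ and $u/v\to0$, and there we put $U=u$. Under Theorem 3.2 we have $U\asymp\min\{u,v\}\to\infty$. Passing to subsequences, we assume that $u/v$ has a limit in $[0,\infty]$.

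*The case $q\le2$, $h\to\infty$.* Here $U=v$ and $k=o(v^2)$. The single signal $S\equiv\rho$ gives the lower bound.

For the upper bound, let $\Pi$ be the projection onto piecewise polynomials of degree $\ell$ on $\lceil k\rceil$ equal intervals. Its rank is $d=O(k)$. For $f\in\Psi$, Taylor's formula and Hölder's inequality give $\|\Pi f\|\ge v-\sqrt k$. Reject when $\|\Pi y\|>z$, where $z=\sqrt d+\sqrt{2|\log\alpha_\varepsilon|}$. By Gaussian concentration the level is at most $\alpha_\varepsilon$. The type II error probability is at most $\Phi(z-\|\Pi f\|)$. This proves Theorem 3.2 in this case, which we exclude from now on.

Define
$$(\lambda_0,\theta)=\begin{cases}\big(h^{1/(sq)},\ h^{(2s+1)/(sq)}\big)&\text{in the dense case},\\ (1,\ h)&\text{in the sparse case},\end{cases}\qquad \Lambda=m^{1/(sq+1)}.$$
Here $\lambda_0$ is the length scale of the background, and $\Lambda$ is that of a peak. Substitution gives
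$$u^2=\frac{Ak\theta^2}{\lambda_0},\qquad \sqrt k\,\lambda_0^{s(q-q_*)}=\frac{\sqrt A\,m}{u},\qquad u^2\lambda_0^{s(q-2)}=Am\theta.\tag{6.1}$$
If $u=O(v)$, then $h\to0$, and so $\theta\to0$. For $q>2$ this follows from $h^{\kappa-\gamma}=O(k^{\gamma-1})$. For $q>2$, the relations $\rho\to0$ and $m\ge c\sqrt k$ also give
$$\Lambda=o(k),\qquad \lambda_0=o(\Lambda),\qquad \log(\Lambda/\lambda_0)=O(\log k),\qquad v^2=B\Lambda^{2s+1}\ge k^c.\tag{6.2}$$

The dilation $\mathsf D_\lambda f(t)=\lambda^sf(t/\lambda)$ preserves $|f|_s$. It multiplies the mass by $\lambda^{sq+1}$ and $\|f\|^2$ by $\lambda^{2s+1}$.

Fix a smooth probability density $\varphi$ supported in $[-1/2,1/2]$. A *$D$-cutoff* is the convolution of an indicator function with $D^{-1}\varphi(\cdot/D)$.

**Lemma 6.1.** *Let $|f|_s\le1$ and $0<\eta\le1$. Let $J$ be an interval of length $\lambda$, and put $H=\sup_J|f|$.*

(i) *On $J$ we have $\lambda^i|f^{(i)}|\le C(H+\lambda^s)$ for $0\le i\le\ell$. If $H\le\eta\lambda^s$, then $|f^{(i)}|\le C\eta^{\sigma/s}\lambda^{s-i}$ on $J$.*

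(ii) *There is an integer $b=b(s)$ such that, if $H\ge\lambda^s$, then $|f|\ge H/2$ on one of the $b$ equal subintervals of $J$.*

(iii) *Let $\chi$ be a $D$-cutoff, and let $\Gamma$ be the closure of $\{0<\chi<1\}$. Suppose that every point of $\Gamma$ lies in an interval of length $D$ on which $|f|\le\eta D^s$. Then $|\chi f|_s\le1+C\eta^{\sigma/s}$.*

*Proof.* (i) The Taylor polynomial of degree $\ell$ at any point of $J$ differs from $f$ by at most $\lambda^s$ on $J$. Equivalence of norms on polynomials gives the first bound. For the second, apply the first on subintervals of length $\eta^{1/s}\lambda$.

(ii) By (i), or directly if $\ell=0$, the oscillation of $f$ on a subinterval is at most $CHb^{-\min(s,1)}$.

(iii) By dilation we may take $D=1$. Put $F=f^{(\ell)}$ and write $(\chi f)^{(\ell)}=\chi F+r$. The derivatives of $\chi$ vanish off $\Gamma$. Hence (i) gives $|r|+|r'|\le C\eta^{\sigma/s}$, and the $\sigma$-Hölder constant of $r$ has a bound of the same form.

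If $t'\in\Gamma$, then
$$|\chi F(t)-\chi F(t')|\le|F(t)-F(t')|+|\chi(t)-\chi(t')|\,|F(t')|\le(1+C\eta^{\sigma/s})|t-t'|^\sigma.$$
If neither point is in $\Gamma$, only the case $\chi(t)=1$, $\chi(t')=0$ needs attention. Replace $t'$ by the zero of $\chi$ between $t$ and $t'$ that is closest to $t$. This point belongs to $\Gamma$. ∎

Call the numbers $\lambda=k2^{-j}$, $j\ge0$, *dyadic*. Divide $[0,k]$ into cells of length $\lambda$, and each cell into $b$ equal subcells. We use the following notation.

- $\Pi_\lambda$ is the projection onto functions constant on the subcells. Its rank is $bk/\lambda$.
- $N_\lambda$ is the number of cells on which $\sup|f|>\lambda^s$.
- $M_\lambda$ is the mass of $f$ on $\{\lambda^s<|f|\le(2\lambda)^s\}$.

By Lemma 6.1(ii), a counted cell with supremum $H$ has a subcell whose normalized indicator $e$ satisfies $\langle f,e\rangle^2\ge H^2\lambda/(4b)$. Therefore
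$$\max\Big\{\lambda^{2s+1}N_\lambda,\ \int_{|f|>\lambda^s}f^2\Big\}\le4b\|\Pi_\lambda f\|^2,\qquad M_\lambda\le C\lambda^{sq+1}N_\lambda.\tag{6.3}$$

### 6.2. Extremal problems on a block

Let $\mathcal X_T$ consist of the $f\in\mathcal X$ supported in $[0,T]$ such that $|f^{(\ell)}(t)|\le\frac12\min(t,T-t)^\sigma$ on $[0,T]$. Such functions are bounded by $T^s$, and $\mathsf D_\lambda\mathcal X_T=\mathcal X_{\lambda T}$. Every member of $\mathcal X$ has a translate in some $\mathcal X_T$.

If functions from these classes are placed on nonoverlapping intervals, their sum $f$ has $|f|_s\le1$. Indeed, when $t$ and $t'$ are not in the same interval, both $|f^{(\ell)}(t)|$ and $|f^{(\ell)}(t')|$ are at most $\frac12|t-t'|^\sigma$.

For large $T$ put $D=T^{7/8}$ and call $[2D,T-2D]$ the *core*. Define
$$\mathcal K_T=\{f\text{ on }[0,T]:\ |f|_s\le1,\ \sup|f|\le T^{3s/4}\},\qquad g(f)=\int_{2D}^{T-2D}|f|^q.$$
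The sets $\mathcal X_T$ and $\mathcal K_T$ are compact in the uniform norm. Let $\chi_T$ be a $D$-cutoff equal to $1$ on the core and to $0$ outside $[D,T-D]$. Lemma 6.1(i) and (iii), with $\eta=T^{-s/8}$, give numbers $c_T\le1$ with $c_T\to1$ such that
$$c_T\chi_Tf\in\mathcal X_T\quad\text{for all }f\in\mathcal K_T.\tag{6.4}$$

A finite positive measure on $\mathcal X_T$ or $\mathcal K_T$ is *admissible* in the dense case if its total weight is at most $1$. In the sparse case every such measure is admissible. Put
$$\mathcal E(\nu_1,\nu_2)=\iint F(\langle f_1,f_2\rangle)\,\nu_1(df_1)\,\nu_2(df_2),\qquad \mathcal E(\nu)=\mathcal E(\nu,\nu),\qquad \mathcal M(\nu)=\int\|f\|_q^q\,d\nu.$$
Here $F(z)=z^2/2$ in the dense case and $F(z)=\cosh z-1$ in the sparse case. With $W_j=\int f^{\otimes2j}d\nu$,
$$\mathcal E(\nu)=\sum_{j\ge1}\frac{\|W_j\|^2}{(2j)!},\tag{6.5}$$
where only the term $j=1$ is kept in the dense case.

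**Lemma 6.2.**

(a) *Every admissible $\nu$ on $\mathcal X_T$ satisfies $\mathcal E(\nu)\ge AT(\mathcal M(\nu)/T)^\kappa$.*

(b) *Every admissible $\nu$ on $\mathcal K_T$ satisfies $\mathcal E(\nu)\ge AT\big(c_T^q\int g\,d\nu/T\big)^\kappa$.*

(c) *For each $\delta>0$ there are $T$ and an admissible $\nu$ on $\mathcal X_T$ with $\mathcal M(\nu)\ge(1-\delta)T$ and $\mathcal E(\nu)\le(A+\delta)T$.*

(d) *We have $0<A<\infty$, and $0<B<\infty$ if $q>2$.*

*Proof.* (a) In the dense case, complete $\nu$ to a probability by an atom at $0$, and symmetrize it under $f\mapsto-f$. This changes neither $\mathcal E$ nor $\mathcal M$. Place independent samples from $\nu$ on the intervals $[iT,(i+1)T]$, and translate the result by a uniform variable on $[0,T]$. We get a bounded stationary process with $|X|_s\le1$,
$$\mathbf E|X(0)|^q=\frac{\mathcal M(\nu)}T,\qquad \mathbf EX(0)X(t)=\frac1T\int_0^TW_1(t',t'+t)\,dt'.$$
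By the Cauchy–Schwarz inequality, the functional in (2.1) is at most $\mathcal E(\nu)/T$. The dilation $\mathsf D_\lambda$ multiplies this functional by $\lambda^{4s+1}$ and $\mathbf E|X(0)|^q$ by $\lambda^{sq}$. Since $\kappa=(4s+1)/(sq)$, the claim follows.

In the sparse case, weak approximation lets us assume that $\nu$ is finitely supported. With $\mathbf 1=(1,\dots,1)$,
$$\int_{\mathbb R}\langle W_j,W_j(\cdot+t\mathbf 1)\rangle\,dt=\int_{\mathbb R^{2j-1}}\Big(\int_0^TW_j(t,t+t_2,\dots,t+t_{2j})\,dt\Big)^2dt_2\cdots dt_{2j}\le T\|W_j\|^2.$$
By (6.5), the functional in (2.2) is at most $T\mathcal E(\nu)$. By homogeneity it is at least $A\mathcal M(\nu)^2$.

In both cases the construction also shows that $A<\infty$.

(b) The map (6.4) does not increase any $\|W_j\|$. Apply (a) to the image of $\nu$.

(c) In the dense case take a nearly optimal $X$ in (2.1). Its restriction to $[0,T]$ belongs to $\mathcal K_T$ for large $T$. Let $\nu$ be the law of $c_T\chi_TX$. Then $\mathcal M(\nu)\ge c_T^q(T-4D)$, and $\mathcal E(\nu)$ is at most $T$ times the functional in (2.1).

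In the sparse case take a nearly optimal measure in (2.2). For some $D'$ independent of $T$, its translates by $t\in[D',T-D']$ are carried by $\mathcal X_T$. Let $\nu$ be the integral of these translates over $t$. Then $\mathcal M(\nu)=T-2D'$. Since $F\ge0$, $\mathcal E(\nu)$ is at most $T$ times the functional in (2.2).

(d) Let $\nu$ be admissible on $\mathcal X_T$, and use cells of length $\lambda=T2^{-i}$ in $[0,T]$. Summing over the normalized indicators $e$ of the subcells gives
$$\Big(\frac{\lambda^{2s+1}}{4b}\Big)^j\int N_\lambda\,d\nu\le\Big\langle W_j,\sum_ee^{\otimes2j}\Big\rangle\le\|W_j\|\sqrt{bT/\lambda}.$$
Hence, for each $j$ present in (6.5),
$$\int M_\lambda\,d\nu\le C_j\lambda^{sq+1/2-j(2s+1)}\sqrt{T\mathcal E(\nu)}.$$
For $j=1$ the exponent equals $s(q-q_*)$.

In the sparse case, sum these bounds with $j=1$ for $\lambda\le1$ and with a large fixed $j$ for $\lambda>1$. In the dense case, the levels with $(2\lambda)^{sq}\le1/4$ contribute at most $T/4$, and we sum the others with $j=1$. In both cases
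$$\mathcal M(\nu)\le T/4+C\sqrt{T\mathcal E(\nu)},$$
so (c) gives $A>0$.

Finally, let $q>2$, $f\in\mathcal X$, $\|f\|_q=1$ and $H=\sup|f|$. Then $\|f\|^2\ge H^{2-q}$, and Lemma 6.1(ii) gives $\|f\|^2\ge cH^{2+1/s}$. Hence $B>0$. Finiteness of $B$ follows by dilating any nonzero member of $\mathcal X$. ∎

Below, $\delta$ is small and fixed, with $1/\delta$ an integer. In expressions $C\delta$ the constant depends only on $s$ and $q$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on all fixed parameters, but are uniform in $f$.

We shall use Chernoff's bound. If $\Sigma$ is a sum of independent variables with values in $[0,H]$, then
$$\mathbf P\big(\Sigma\le(1-\delta)\mathbf E\Sigma\big)\le\exp\{-\delta^2\,\mathbf E\Sigma/(2H)\}.\tag{6.6}$$

### 6.3. Lower bounds in Theorems 3.1 and 3.2

Take $\mu=1$ if $u/v\to0$, and $\mu=0$ if $u/v\to\infty$. Otherwise let $\mu$ minimize (3.1) for the limiting ratio. In all cases $\mu^\kappa u^2+(1-\mu)^\gamma v^2=U^2(1+o(1))$.

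*The peak.* If $\mu<1$, dilate a nearly optimal function in (2.3). This gives $f_0$ of mass $(1-\mu)m$ with $\|f_0\|^2\le(1+\delta)(1-\mu)^\gamma v^2$. It belongs to $\mathcal X_{T'}$ for some $T'=O(\Lambda)=o(k)$. If $\mu=1$, put $f_0=0$ and $T'=0$.

*The background.* If $\mu=0$, there is no background and we put $n=0$. If $\mu>0$, then $u\asymp U$ and $\theta\to0$. Take $T$ and a symmetrized $\nu$ from Lemma 6.2(c). Let $\lambda',\theta'$ be the values of $\lambda_0,\theta$ with $h$ replaced by $\mu h/(1-2\delta)$.

Fill $[T',k]$ with $n\sim k/(\lambda'T)$ blocks of length $\lambda'T$. On the blocks place independent copies of $\mathsf D_{\lambda'}f$. The law of $f$ is $\nu$ in the dense case and $\theta'\nu$ in the sparse case, each completed by an atom at $0$.

Adding $f_0$ and extending periodically defines a prior $\pi$ on signals with $|f|_s\le1$. The expected mass of the background is at least $\mu m(1-\delta-o(1))/(1-2\delta)$. So, for $\mu>0$, inequality (6.6) gives
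$$\pi(\Psi^c)\le e^{-cn\theta'},\qquad n\theta'/U^2\to\infty.\tag{6.7}$$
For $\mu=0$ we have $\pi(\Psi^c)=0$.

*The likelihood ratio.* The likelihood ratio of one block is $1+\theta'\zeta$. After rescaling the block to $[0,T]$,
$$\zeta=\frac1{\tau^2}\int\big(e^{-\tau^2\|f\|^2/2}\cosh(\tau\langle f,y\rangle)-1\big)\,d\nu,$$
where $\tau^2=\theta'$ in the dense case and $\tau=1$ in the sparse case. Therefore
$$\mathbf E_0\zeta=0,\qquad \mathbf E_0\zeta^2\to\mathcal E(\nu),\qquad \mathbf E_0|\zeta|^3=O(1),\qquad \theta'\zeta\ge-1/2$$
for small $\varepsilon$. Put $V^2=n\theta'^2\mathcal E(\nu)+\|f_0\|^2$. By (6.1), $V\asymp U$ and $V\le(1+C\delta)U$. Taylor's formula shows that the full likelihood ratio $\mathcal L=d\mathbf P_\pi/d\mathbf P_0$ satisfies
$$\log\mathbf E_0\mathcal L^t=\tfrac12t(t-1)V^2+o(V^2),\qquad |t|\le1.\tag{6.8}$$

*Theorem 3.1.* Here $V\to V_0\le(1+C\delta)u_0$. By Lyapunov's theorem and the expansion of $\log(1+\theta'\zeta)$, the null law of $\log\mathcal L$ tends to $N(-V_0^2/2,V_0^2)$. The Neyman–Pearson lemma and (6.7) give $\liminf\beta_\varepsilon(\alpha)\ge\Phi(z_\alpha-V_0)$. Let $\delta\to0$.

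*Theorem 3.2.* For $0\le t<1$ let $\mathbf P^{(t)}$ have density proportional to $\mathcal L^t$ with respect to $\mathbf P_0$. By (6.8) and the exponential Markov inequality, $V^{-2}\log\mathcal L\to t-1/2$ in $\mathbf P^{(t)}$-probability. Hence, on an event whose $\mathbf P^{(t)}$-probability tends to $1$,
$$\frac{d\mathbf P_0}{d\mathbf P^{(t)}}=e^{-t^2V^2/2+o(V^2)},\qquad \frac{d\mathbf P_\pi}{d\mathbf P^{(t)}}=e^{-(1-t)^2V^2/2+o(V^2)}.$$

Take $t=a/(1+2C\delta)$, with $C$ from the bound on $V$. If $a>0$, the first relation shows that a test of level $\alpha_\varepsilon$ rejects with $\mathbf P^{(t)}$-probability $o(1)$. If $a=0$, this probability is at most $1/2$. By the second relation, the type II error probability under $\pi$ is at least $e^{-(1-t)^2V^2/2+o(V^2)}$.

The term (6.7) is negligible in comparison. Letting $\delta\to0$ gives
$$\limsup U^{-1}\sqrt{2|\log\beta_\varepsilon(\alpha_\varepsilon)|}\le1-a.$$

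### 6.4. A preliminary test

This test removes the signals that carry too much mass away from the scales $\lambda_0$ and $\Lambda$.

**Lemma 6.3.** *Let $y\sim N(\vartheta,I_d)$, $t\ge1$ and $\omega>0$. There are absolute constants $c,C$ such that $\vartheta=0$ can be tested, with both error probabilities at most $e^{-t}$, against each of the following alternatives:*

(a) $|\vartheta|^2\ge C(\sqrt{dt}+t)$;

(b) *at least $C\omega^{-1}(\sqrt{dt}\,e^{-c\omega}+t)$ coordinates satisfy $\vartheta_i^2\ge\omega$.*

*Proof.* Part (a) follows from the chi-square bounds [2, 12]
$$\mathbf P_0\big(|y|^2\ge d+2\sqrt{dt}+2t\big)\le e^{-t},\qquad \mathbf P_\vartheta\big(|y|^2\le d+|\vartheta|^2-2\sqrt{(d+2|\vartheta|^2)t}\big)\le e^{-t}.$$
It implies (b) for $\omega\le32$, with a larger $C$.

Let $\omega>32$ and $c=1/64$. Let $N$ be the bound in (b), rounded up. Let $\Sigma$ be the number of $i$ with $|y_i|>\sqrt\omega/2$. The null probability $p$ of this event is at most $e^{-\omega/8}$. Reject if $\Sigma\ge dp+N/4$.

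For $0\le z\le\omega/16$,
$$\log\mathbf E_0e^{z(\Sigma-dp)}\le dp(e^z-1-z)\le dz^2e^{-\omega/16}.$$
So the level is at most $\exp\{-\min(N^2e^{\omega/16}/(64d),\ N\omega/128)\}$.

Under the alternative, fix $N$ coordinates with $\vartheta_i^2\ge\omega$. The probability that at least half of them are not counted is at most $2^Ne^{-\omega N/16}\le e^{-\omega N/32}$. Each other coordinate is counted with probability at least $p$. Their count is below $(d-N)p-N/8$ with probability at most $e^{-N^2/(128dp)}$. Outside these two events the test rejects, because $p\le1/8$.

For large $C$, each of the three bounds is at most $e^{-2t}$. ∎

Fix $K\ge1$ with $KU^2\ge1$, and put $t_\lambda=KU^2+|\log(\lambda/\lambda_0)|$. For each dyadic $\lambda$, apply both tests of Lemma 6.3 to $\Pi_\lambda y$, with $t=t_\lambda$ and $\omega=\lambda^{2s+1}/(4b)$. The *preliminary test* rejects if any of them does. Its level is at most $8e^{-KU^2}$.

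Call a signal with $|f|_s\le1$ *regular* if it belongs to none of these alternatives. For the other signals, the preliminary test has type II error probability at most $e^{-KU^2}$. A regular signal satisfies, for all dyadic $\lambda$,
$$\|\Pi_\lambda f\|^2\le C\big(\sqrt{kt_\lambda/\lambda}+t_\lambda\big),\qquad \lambda^{2s+1}N_\lambda\le C\big(\sqrt{kt_\lambda/\lambda}\;e^{-c\lambda^{2s+1}}+t_\lambda\big).\tag{6.9}$$

Let $R$ be a large integer.

- The *background mass* $m_1$ is the mass on $\{\lambda_0/R\le|f|^{1/s}\le R\lambda_0\}$.
- For $q>2$, the *peak mass* $m_2$ is the mass on $\{|f|^{1/s}>\Lambda/R\}$. For $q\le2$ put $m_2=0$.

For $q>2$, let $\lambda_1$ be the dyadic number in $(\Lambda/(2R),\Lambda/R]$.

**Lemma 6.4.** *Let $R$ be large in terms of $\delta$ and $K$. For small $\varepsilon$, every regular $f\in\Psi$ satisfies $m_1+m_2\ge(1-\delta)m$. Moreover, for such $f$:*

- *$N_{\lambda_1}=O(1)$ if $q>2$;*
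- *$m_2=0$ if $u/v\to0$;*
- *$m_1=o(m)$ if $u/v\to\infty$.*

*Proof.* Put $r=\lambda/\lambda_0$. We have $t_\lambda\le KU^2(1+|\log r|)$ and $U\le u$. In the dense case the mass on $\{|f|^{1/s}<\lambda_0/R\}$ is at most $k(\lambda_0/R)^{sq}=R^{-sq}m$.

Let $q\le2$, and take the dyadic $\lambda\in(R\lambda_0/2,R\lambda_0]$. By (6.3), (6.9) and (6.1), the mass on $\{|f|>\lambda^s\}$ is at most
$$C\lambda^{s(q-2)}\|\Pi_\lambda f\|^2\le C\sqrt K\,R^{-c}m+O(m\theta).$$
This proves the lemma for $q\le2$.

Let $q>2$. The same three relations give
$$M_\lambda\le Cm\,\frac Uu\sqrt{K(1+|\log r|)}\;r^{s(q-q_*)}e^{-c\lambda^{2s+1}}+Ct_\lambda\lambda^{s(q-2)}.\tag{6.10}$$
The sum of the first terms over $r>R/2$ is at most $C\sqrt KR^{-c}m$. In the dense case this holds because $q<q_*$. In the sparse case it holds because of the exponential factor, since $\lambda=r$. In the sparse case the same bound holds for the sum over $r<1/R$.

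By (6.2) and $U\le v$, we have $t_\lambda\le CKv^2(1+|\log(\lambda/\Lambda)|)$. Also $v^2\Lambda^{s(q-2)}=Bm$. So the sum of the second terms over $\lambda\le\Lambda/R$ is at most $CKR^{-c}m$. This proves $m_1+m_2\ge(1-\delta)m$.

By (6.9) and (6.2), $N_{\lambda_1}\le O(U^2/v^2)+o(1)$. This integer is bounded, and it vanishes if $u/v\to0$.

If $u/v\to\infty$, then $U/u\to0$. Since $\lambda_0=o(\Lambda)$, both terms of (6.10) are $o(m)$ on each of the boundedly many levels that contribute to $m_1$. ∎

### 6.5. Statistics for the peaks and for the background

The constants are chosen in the order $\delta,K,R,T$.

**Peaks.** Let $q>2$. Let $f\in\Psi$ be regular with $m_2\ge\mu m$, where $\delta\le\mu\le1$. Let $G_0$ be the union of the cells counted by $N_{\lambda_1}$. Put $D_1=R\lambda_1$, and let $G$ be the $2D_1$-neighbourhood of $G_0$ on the circle of length $k$. Then $G$ is a union of $O(1)$ cells. Its length is $O(\Lambda)=o(k)$, and there are $k^{O(1)}$ possibilities for it.

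Take a $D_1$-cutoff $\chi$ equal to $1$ on the $D_1$-neighbourhood of $G_0$ and to $0$ outside $G$. Off $G_0$ we have $|f|\le R^{-s}D_1^s$. So Lemma 6.1(iii) gives $|\chi f|_s\le1+CR^{-\sigma}$.

Cut the circle at a point outside $G$, and extend $\chi f/(1+CR^{-\sigma})$ by zero. This gives a member of $\mathcal X$. By (2.3) and dilation, every $\tilde f\in\mathcal X$ satisfies $\|\tilde f\|^2\ge B\|\tilde f\|_q^{q\gamma}$. Hence, for large $R$,
$$\|f\mathbf 1_G\|\ge(1-\delta)\mu^{\gamma/2}v.$$

Divide each cell of $G$ into a large fixed number of equal parts. Piecewise polynomials of degree $\ell$ on these parts approximate $f$ in $\mathbb L_2(G)$ within $\delta^2v$. They form a space of bounded dimension. Fix a $\delta$-net of bounded size in its unit sphere. Some element $e$ of this net satisfies
$$\langle e,f\rangle\ge(1-3\delta)\mu^{\gamma/2}v.\tag{6.11}$$
There are $k^{O(1)}$ pairs $(G,e)$ in all.

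**Blocks.** Assume $u=O(v)$, so that $\theta\to0$ and $\lambda_0\le1$. Put $n=\lfloor k/(T\lambda_0)\rfloor-1$. By (6.1),
$$AnT\theta^2=u^2(1+o(1)).\tag{6.12}$$
A *grid* consists of $n$ consecutive blocks of length $T\lambda_0$. It starts at one of the points $4D\lambda_0j$, $0\le j<\lfloor T/(4D)\rfloor$. Take $T$ so large that there are at least $\delta^{-2}$ grids and $c_T^{q\kappa/2}>1-\delta$.

The parts of the blocks outside their cores do not overlap for different grids. So, for a fraction at least $1-\delta$ of the grids, these parts carry background mass at most $\delta m_1$. Call such grids *good* for $f$.

Fix a grid and a set $G$ as above, possibly empty. Discard the blocks that meet $G$. There remain $n'\sim n$ blocks. On block $i$, write the signal as a translate of $\mathsf D_{\lambda_0}f_i$, with $f_i$ defined on $[0,T]$. After rescaling, the observation on this block is $\tau f_i$ plus standard white noise, where $\tau^2=\lambda_0^{2s+1}$.

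Let $\mathcal K'$ consist of the members of $\mathcal K_T$ whose maximum modulus on the core is at least $R^{-s}$. This set is compact, and $g$ is bounded away from zero on it. Let $I$ be the set of remaining blocks with $f_i\in\mathcal K'$.

Let $\lambda_2$ be the dyadic number in $(T^{3/4}\lambda_0/2,\,T^{3/4}\lambda_0]$. At most $2N_{\lambda_2}$ blocks have $f_i\notin\mathcal K_T$. By (6.3), their background mass is at most $\langle Q_2f,f\rangle$, where
$$Q_2=8bTR^{sq}\lambda_0^{sq+1}\lambda_2^{-2s-1}\,\Pi_{\lambda_2}.$$
By (6.1), the Hilbert–Schmidt and operator norms of $Q_2$ satisfy
$$\|Q_2\|_{HS}\le CR^{sq}T^{-1/8}m/u,\qquad \|Q_2\|_{op}=O(m\theta/u^2).\tag{6.13}$$

Blocks with $f_i\in\mathcal K_T\setminus\mathcal K'$ have no background mass in their cores. The discarded blocks carry background mass $O(\Lambda)=o(m)$. The uncovered ends of $[0,k]$ carry background mass $O(\lambda_0^{sq+1})=o(m)$. Thus every $f\in\Psi$ and every grid good for it satisfy
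$$m_I:=\lambda_0^{sq+1}\sum_{i\in I}g(f_i)\ge(1-\delta)m_1-\langle Q_2f,f\rangle-o(m).\tag{6.14}$$

For regular $f$, (6.9) gives
$$\langle Q_2f,f\rangle\le C\big(\|Q_2\|_{HS}\sqrt{t_{\lambda_2}}+\|Q_2\|_{op}\,t_{\lambda_2}\big).$$
Since $t_{\lambda_2}\le CKu^2\log T$, for large $T$ and small $\varepsilon$ we obtain
$$m_I\ge(1-\delta)m_1-2\delta m.\tag{6.15}$$

**The statistic on a block.** Fix $\mu\in(0,1]$. Let $\mathcal P_\mu$ be the set of admissible measures on $\mathcal K'$ with $\int g\,d\nu=\mu T$. It is convex and weakly compact. Write $[f]$ for the unit atom at $f$. The definitions of $n$ and $\theta$ give
$$m_I\ge\mu m\quad\Longrightarrow\quad \frac{\tau^2}{n\theta}\sum_{i\in I}[f_i]\ \text{ dominates a member of }\mathcal P_\mu.\tag{6.16}$$
So only those $\mu$ for which $\mathcal P_\mu$ is nonempty will matter.

Let $\nu^*$ minimize $\mathcal E$ on $\mathcal P_\mu$, and put $\mathcal E^*=\mathcal E(\nu^*)$. The first order condition and Lemma 6.2(b) give
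$$\mathcal E(\nu^*,\nu)\ge\mathcal E^*>(1-\delta)^2AT\mu^\kappa\quad\text{for all }\nu\in\mathcal P_\mu.\tag{6.17}$$

**Lemma 6.5.** *There is a bounded statistic $\xi$ on $[0,T]$, not depending on $\varepsilon$, with $\mathbf E_0\xi=0$ and $\mathbf E_0\xi^2=1$. Under every signal it is stochastically at least as large as under the hypothesis. For all $\nu\in\mathcal P_\mu$,*
$$\int\mathbf E_{\tau f}\xi\ \nu(df)\ge(1-\delta)\tau^2\sqrt{AT\mu^\kappa}.$$

*Proof.* In the dense and sparse cases, respectively, put
$$\xi_\nu=\frac12\int\big(\langle f,y\rangle^2-\|f\|^2\big)d\nu,\qquad \xi_\nu=\int\big(e^{-\|f\|^2/2}\cosh\langle f,y\rangle-1\big)d\nu.$$
Recall that $\tau=1$ in the sparse case. In both cases
$$\mathbf E_0\xi_\nu=0,\qquad \mathbf E_0\xi_{\nu_1}\xi_{\nu_2}=\mathcal E(\nu_1,\nu_2),\qquad \mathbf E_{\tau f}\xi_\nu=\tau^2\mathcal E(\nu,[f]).$$
By (6.17), $\xi_{\nu^*}/\sqrt{\mathcal E^*}$ satisfies the required inequality with a strictly larger constant.

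Let $\zeta$ be any statistic that is even in $y$ and centred under $\mathbf P_0$. For $f\in\mathcal K'$ and $\tau\le1$,
$$|\mathbf E_{\tau f}\zeta|=\big|\mathbf E_0\,\zeta\big(e^{-\tau^2\|f\|^2/2}\cosh(\tau\langle f,y\rangle)-1\big)\big|\le(\mathbf E_0\zeta^2)^{1/2}\big(\cosh(\tau^2\|f\|^2)-1\big)^{1/2}.$$
The last factor is $O(\tau^2)$, and the measures in $\mathcal P_\mu$ have bounded total weight. So the required inequality survives all sufficiently small even and centred perturbations in $\mathbb L_2(\mathbf P_0)$.

Approximate $\nu^*$ weakly by a finitely supported $\nu'$. For a large $H$, let $\xi$ be $\min(\xi_{\nu'},H)$, centred and normalized. This is such a perturbation. It is bounded, because $\xi_{\nu'}$ is bounded below. It depends on finitely many Gaussian coordinates, and its sublevel sets are convex and symmetric. By Anderson's inequality [1], a shift does not increase the centred Gaussian measure of such a set. This gives the stochastic ordering. ∎

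Put $Z_1=n'^{-1/2}\sum_i\xi_i$, where $\xi_i$ is this statistic on the $i$-th remaining block. Suppose that $m_I\ge\mu m$. Every $\mathbf E_f\xi_i$ is nonnegative. So (6.16), Lemma 6.5 and (6.12) give
$$\mathbf E_fZ_1\ge(1-2\delta)\mu^{\kappa/2}u.$$

Couple each $\xi_i$ monotonically with a copy that has the null law, independently over the blocks. Then $Z_1=Z_1^0+\Delta$, where $Z_1^0$ has the null law of $Z_1$. The variable $\Delta$ is a sum of independent nonnegative terms, each $O(n^{-1/2})$. Since $\sqrt n\asymp u/\theta$, inequality (6.6) gives
$$\mathbf P\big(\Delta<(1-3\delta)\mu^{\kappa/2}u\big)\le e^{-cu^2/\theta}.\tag{6.18}$$

### 6.6. Upper bounds in Theorems 3.1 and 3.2

*Theorem 3.1.* Choose $K$ so that $8e^{-KU^2}\le\delta/2$. Take $G=\varnothing$ and $\mu=1-4\delta$, and choose the grid uniformly at random. Reject if the preliminary test rejects or if $Z_1>z_{\alpha-\delta}$. By the central limit theorem, the level is at most $\alpha$ for small $\varepsilon$.

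A regular $f\in\Psi$ has $m_1\ge(1-\delta)m$ by Lemma 6.4. By (6.15), $m_I\ge\mu m$ on every good grid. By (6.18), the type II error probability is at most
$$\Phi\big(z_{\alpha-\delta}-(1-C\delta)u_0\big)+\delta+o(1).$$
For the other $f\in\Psi$ it is at most $\delta$. Let $\delta\to0$. ∎

*Theorem 3.2.* Take $K=1$. For a regular $f\in\Psi$, let $\mu_1$ and $\mu_2$ be the largest multiples of $\delta$ in $[0,1]$ that do not exceed $((1-\delta)m_1/m-2\delta)_+$ and $m_2/m$, respectively. By Lemma 6.4, $\mu_1+\mu_2\ge1-6\delta$. Also $\mu_2=0$ if $u/v\to0$, and $\mu_1=0$ if $u/v\to\infty$. Taking $\mu=\mu_1/(\mu_1+\mu_2)$ in (3.1), we get
$$\widetilde U^2:=\mu_1^\kappa u^2+\mu_2^\gamma v^2\ge(1-6\delta)^\kappa U^2.$$

If $\mu_2>0$, take $(G,e)$ from (6.11) with $\mu=\mu_2$. Otherwise take $G=\varnothing$. If $\mu_1>0$, take $Z_1$ for a good grid with $\mu=\mu_1$. Put
$$Z=\widetilde U^{-1}\big(\mu_1^{\kappa/2}u\,Z_1+\mu_2^{\gamma/2}v\,\langle e,y\rangle\big),$$
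omitting a term whose coefficient is zero. The two terms use disjoint parts of the observation, so they are independent.

The $\xi_i$ are bounded, and $U=o(\sqrt n)$ whenever $Z_1$ is used. Hence $\log\mathbf E_0e^{zZ}\le(1+o(1))z^2/2$ for $|z|\le2U$. It follows that
$$\mathbf P_0(\pm Z\ge z)\le e^{-(1-o(1))z^2/2},\qquad 0\le z\le2U.\tag{6.19}$$
By (6.11), (6.15) and (6.18), for every real $z$,
$$\mathbf P_f(Z\le z)\le\mathbf P_0\big(Z\le z-(1-C\delta)U\big)+e^{-U^2}.\tag{6.20}$$

As $f$ varies, these statistics form a deterministic finite family. If $u/v\to0$, it has $O(1)$ members. Otherwise it has $k^{O(1)}$ members, and $U^2\asymp v^2\ge k^c$. In either case its size is $e^{o(U^2)}$.

Reject if the preliminary test rejects or if some member of the family exceeds $(a+\delta)U$. By (6.19), the level is at most
$$8e^{-U^2}+e^{-(a+\delta)^2U^2/2+o(U^2)},$$
which is below $\alpha_\varepsilon$ for small $\varepsilon$. By (6.19) and (6.20), the type II error probability on $\Psi$ is at most
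$$e^{-U^2}+e^{-(1-a-C\delta)^2U^2/2+o(U^2)}.$$
Let $\delta\to0$. ∎

### 6.7. Proof of Theorem 5.1

We replace the preliminary test by additional quadratic terms. For $q>2$ put
$$Q_1=\sum_{R\lambda_0/2<\lambda\le\Lambda}\lambda^{s(q-2)}\Pi_\lambda,$$
where the sum is over dyadic $\lambda$. For $q\le2$ let $Q_1=\lambda^{s(q-2)}\Pi_\lambda$, with the dyadic $\lambda\in(R\lambda_0/2,R\lambda_0]$.

Let $m_+$ be the mass on $\{|f|>(R\lambda_0)^s\}$. By (6.3),
$$\min(m,m_+)\le C\langle Q_1f,f\rangle.$$
Here, if $q>2$ and $\sup|f|>\Lambda^s$, the last term of the sum alone contributes at least $cm$. By (6.1), $q<q_*$ and $u=o(v)$,
$$\|Q_1\|_{HS}\le CR^{-s(q_*-q)}m/u,\qquad \|Q_1\|_{op}=o(m/u^2).\tag{6.21}$$

Take $G=\varnothing$ and $\mu=1-5\delta$. For each grid, form the block diagonal operator that equals $\frac12\int f\otimes f\,d\nu^*$ on every rescaled block. Its Hilbert–Schmidt norm is $\sqrt{n\mathcal E^*/2}$. By (6.16) and (6.17), its quadratic form is at least $n\theta\mathcal E^*$ whenever $m_I\ge\mu m$.

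Multiply this operator by $m/(n\theta\mathcal E^*)$, average over the grids, and call the result $Q_0$. If $\mathcal P_\mu$ is empty, put $Q_0=0$. By (6.12) and (6.17),
$$\sqrt2\,\|Q_0\|_{HS}\le(1+C\delta)m/u,\qquad \|Q_0\|_{op}=O(m\theta/u^2).$$

Put $Q=Q_0+C_1\delta^{-1}(Q_1+Q_2)$ with a large $C_1=C_1(s,q)$, and let $R^{-sq}\le\delta$. We claim that
$$\langle Qf,f\rangle\ge(1-\delta)m\quad\text{for all }f\in\Psi.\tag{6.22}$$
This is clear if $\langle(Q_1+Q_2)f,f\rangle\ge\delta m/C_1$. Otherwise $m_+\le\delta m$, and so $m_1\ge(1-2\delta)m$. Then (6.14) gives $m_I\ge\mu m$ on every good grid, and (6.22) follows.

Choose first $R$ and then $T$ large. By (6.13) and (6.21),
$$\sqrt2\,\|Q\|_{HS}\le\varsigma:=(1+C\delta)m/u,\qquad \|Q\|_{op}=o(\varsigma/u).\tag{6.23}$$

Average $Q$ over the rotations of the circle. Since $\Psi$ is invariant under rotations, (6.22) and (6.23) are preserved. The averaged operator is nonnegative, has finite trace and commutes with rotations. So it is diagonal in the Fourier basis. Adding small equal weights at sufficiently many frequencies, we may assume that $\sqrt2\|Q\|_{HS}=\varsigma$.

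The statistic $Z=\varsigma^{-1}(\langle Qy,y\rangle-\operatorname{tr}Q)$ is therefore an increasing affine function of a statistic of the form stated in the theorem. Under the hypothesis it is a centred weighted sum of independent chi-square variables. Its variance is $1$ and its largest weight is $o(1/u)$. Hence it is asymptotically standard normal and satisfies (6.19).

Under $f\in\Psi$ we have $Z=Z^0+\Delta$, where $Z^0$ has the null law. The variable $\Delta$ is Gaussian with mean $z=\varsigma^{-1}\langle Qf,f\rangle\ge(1-C\delta)u$. Its variance is at most $4z\|Q\|_{op}/\varsigma=o(z/u)$. Thus, uniformly on $\Psi$,
$$u^{-2}\log\mathbf P\big(\Delta<(1-\delta)z\big)\to-\infty.$$

Use the threshold $z_{\alpha-\delta}$ under Theorem 3.1 and $(a+\delta)U$ under Theorem 3.2. Since $U\sim u$, the error bounds of Section 6.6 hold for this single statistic. Letting $\delta$ tend to zero sufficiently slowly with $\varepsilon$ completes the proof. ∎
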